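# The Cost of Composition for Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential obliviousness (DO) requires the memory accesses of an algorithm to be differentially private. Its purpose is efficiency: an order-preserving selection from an $N$-row table has overhead $\Theta(\log\log N)$ under DO, against $\Theta(\log N)$ under full obliviousness. Zhou, Zhao, Chan, and Shi (ITCS'24) proved an advanced composition theorem for DO, aimed at databases that run many such operators. It lets $k$ selections run with overhead $O(\log k+\log\log N)$ each. It does not tell us whether this growth in $k$ is necessary.

We determine the optimal cost, up to a constant factor, for every workload of $k\le N^{1/4}$ selections on separate payload columns. For typical privacy parameters, the optimal overhead in the balls-and-bins model is $\Theta(\Lambda(A)/k+\log\log N)$. Here $A$ is the matrix of the predicates and $\Lambda$ is a logarithmic factorization measure given by a convex program. For some workloads, composition erases the entire advantage of DO over full obliviousness. For others, including all chains of filters, the optimal overhead is exponentially smaller than the one obtained from advanced composition. Both extremes persist when all queries return the same payload.

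We also give an online engine that sees one query at a time. For keys of polylogarithmic length, its cost is within a constant factor of the best DO algorithm designed for the whole workload in advance.

## 1 Introduction

An oblivious algorithm [GO96] hides its input from an adversary who observes its memory accesses. This often costs a logarithmic factor. A basic example is *selection*, also called stable compaction: output the rows of a table that satisfy a predicate, contiguously and in their original order. If payloads are treated as opaque balls, fully oblivious selection from $N$ rows needs $\Omega(N\log N)$ accesses [LSX19].

Chan, Chung, Maggs, and Shi [CCMS19] proposed a weaker requirement. Call distributions $P,Q$ *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for every event $S$.

**Definition 1.1** (DO [CCMS19])**.** *An algorithm is $(\epsilon,\delta)$-DO if its access patterns on any two neighboring inputs are $(\epsilon,\delta)$-close.*

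They gave a DO selection algorithm of cost $O(N\log(\epsilon^{-1}\log(N/\delta)))$. For typical parameters this is $O(N\log\log N)$, which they proved optimal.

**Composing DO algorithms.** A database runs many operators on the same records [QJS+22]. Zhou, Shi, Chan, and Maimon [ZSCM23] introduced neighbor-preserving DO (NPDO), a strengthening that is closed under composition. Zhou, Zhao, Chan, and Shi [ZZCS24] then showed that its privacy loss grows roughly as $\sqrt k$ over $k$ operators. Giving each selection a budget of about $\epsilon/\sqrt k$ results in an *overhead*, meaning accesses per row per query, of
$$O(\log k+\log\log N).$$
When $k=N^{\Omega(1)}$, this is no better than full obliviousness.

**Question 1: what does composition cost?** A composition theorem analyzes operators that were designed separately. An engine could instead correlate their noise, interleave their accesses, or reorganize the table. It also has no obligation to publish accurate statistics, so error lower bounds for differential privacy (DP) do not directly constrain it.

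> *Given $k$ queries, what is the least cost at which any DO algorithm can execute them?*

**Question 2: must the queries be known in advance?** An attraction of composition is that each operator runs without knowledge of the later ones. A jointly optimized algorithm appears to lose this feature.

> *Can an engine achieve the optimal cost while seeing only one query at a time?*

We answer both questions for selection queries.

### 1.1 Main Result 1: The Optimal Cost of Every Workload

Each row has a key from a finite set $U$. A *workload* is a matrix $A\in\{0,1\}^{k\times U}$, where $A_{iu}=1$ if key $u$ satisfies the $i$-th predicate. We assume that some key $\bot$ satisfies no predicate and some key $\top$ satisfies all of them. Query $i$ is

`SELECT column_i FROM table WHERE predicate_i`.

We call this the case of *separate payloads*. With a *shared payload*, all queries return the same column.

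A *factorization* of $A$ consists of Euclidean vectors $\ell_i,r_u$ with $A_{iu}=\langle\ell_i,r_u\rangle$ and $\|r_u\|\le1$. Define
$$\Lambda(A):=\min_{\text{factorizations}}\ \sum_{i=1}^k\log\|\ell_i\|.$$
This lies between $0$ and $\frac k2\log k$. For a CPU whose private memory holds $m\ge4$ payloads, put
$$\kappa(A):=1+\frac{\Lambda(A)/k+\log(\epsilon^{-1}\log N)}{\log m}.$$
The *standard range* of parameters is
$$k\le N^{1/4},\qquad N^{-1/8}\le\epsilon\le1,\qquad 2^{-\log^cN}\le\delta\le1/N,$$
where $c\ge1$ is any fixed constant. Hidden constants depend only on $c$.

**Theorem 1.2** (Optimal cost of composition)**.** *Consider any workload $A$ with separate payloads, in the balls-and-bins model and the standard range.*

1. *Some $(\epsilon,\delta)$-DO algorithm is always correct and always makes $O(kN\kappa(A))$ accesses.*
2. *Every $(\epsilon,\delta)$-DO algorithm that is correct with probability at least $1/2$ on each table makes $\Omega(kN\kappa(A))$ expected accesses on some table.*

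The algorithm is also NPDO, so it can be composed further. The table below illustrates the theorem for constant $\epsilon$ and $m$; see Appendix A.2. Its middle column is tight, by the one-query case of the theorem.

| Workload | Overhead with budget $\epsilon/\sqrt k$ per query | Optimal overhead |
|---|---|---|
| A chain of filters | $\Theta(\log k+\log\log N)$ | $\Theta(\log\log N)$ |
| Ranges on $O(1)$ attributes | $\Theta(\log k+\log\log N)$ | $\Theta(\log\log N)$ |
| Linear inequalities in two attributes, worst case | $\Theta(\log k+\log\log N)$ | $\Theta(\log k+\log\log N)$ |

The upper bound also holds for a shared payload. It thus covers plans that select from the results of earlier selections, since each result is a selection from the base table. Sharing the payload can make a workload cheaper, but the two extremes survive.

**Theorem 1.3** (Shared payload)**.** *With a shared payload, an $(\epsilon,\delta)$-DO balls-and-bins algorithm that is correct with probability at least $1/2$ has the following worst-case expected cost.*

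1. *If the queries test $k$ different Boolean attributes, the cost is $\Omega(kN(1+\log_m\min\{k,N\}))$. This holds for all $k$, all $\epsilon\le1$ and all $\delta\le1/N$.*
2. *If $A$ has rank $k$, the cost is $\Omega(kN(1+\log_m(\epsilon^{-1}\log N)))$ in the standard range.*

By the first part, $k=N^{\Omega(1)}$ queries can force the fully oblivious cost $\Theta(kN(1+\log_mN))$. The second part is tight for every strictly decreasing chain of filters.

**Challenges and technical highlight.** There are at most $2^{kN}$ outcomes of $k$ selections, so counting outcomes cannot give a superlinear bound. The argument of [CCMS19] uses group privacy and does not improve with $k$. Our lower bound has two ingredients.

1. *Cost is at least a sum of entropies, one for each ball.* If the destination of a ball is uncertain given the access pattern, then the ball must travel far in the graph of accesses. Even when many balls are shifted by the same unknown count, each pays for it separately.
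2. *Private counts are hard to guess exactly.* Large error does not imply large entropy: a count could take one of two distant values. We prove the stronger fact that we need. If $p_i$ is the probability of guessing the $i$-th count exactly from a DP output, then $\operatorname{diag}(p)A$ has factorization norm $O(\epsilon)$. Hence the min-entropies of the counts sum to at least $\Lambda(A)+k\log(1/\epsilon)-O(k)$.

### 1.2 Main Result 2: An Optimal Online Engine

An *online engine* must finish query $i$ before it learns query $i+1$, and it does not know $k$. The query sequence is arbitrary, but it is fixed independently of the data and of the engine's coins.

**Theorem 1.4** (Online engine)**.** *Suppose $\log|U|\le\log^cN$. There is an always correct $(\epsilon,\delta)$-DO online engine that makes $O(kN\kappa(A))$ accesses on every workload $A$ in the standard range.*

By Theorem 1.2, for separate payloads, knowledge of future queries saves at most a constant factor. The engine must decide how much privacy to spend on a query without knowing whether later queries will reuse the measurement. We give an online factorization for which $\sum_i\log\|\ell_i\|\le\Lambda(A)+O(k\log\log(N|U|))$.

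**Scope.** We count accesses to untrusted memory. Computing factorizations and noise does not involve the data, and we do not charge for it. The lower bounds treat payloads as opaque; Remark 5.1 gives a conditional extension to coded payloads. A characterization of every workload with a shared payload remains open.

### 1.3 Additional Related Work

Chan and Xue [CX24] simplified the theory of [ZZCS24] by finding one refinement pair that is optimal for all divergences. Like the composition theorems, their result concerns privacy accounting. We know of no earlier lower bound on DO overhead that grows with the number of composed selections.

Our offline algorithm combines known tools: the batching of [CCMS19], Goodrich's compaction network [Goo11], the binary tree mechanism [DNPR10, CSS11], and the factorization mechanism [LHR+10, NTZ13, ENU20]. Our contributions are the objective $\Lambda$, the proof that no DO algorithm does better, and the online version.

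Factorization norms are known to govern the *error* of private linear queries [NTZ13, ENU20]. Our guessing lemma uses a nearly shift-invariant prior, as in [BDKT12], and a score-function argument in the spirit of [DSS+15]. Routing lower bounds for shifts go back to Pippenger and Valiant [PV76]. Guo, Hong, and Li [GHL26] bound the cost of DO priority queues by the entropy of the whole output permutation given the view. The first part of Theorem 1.3 uses a mutual information estimate like theirs and that of [MMP+10], but applies it to each ball.

Nikolov, Tang, and Ullman [NTU26] study online factorization with the benchmark $\gamma_2(A)$, which corresponds to $\max_i\|\ell_i\|$. That benchmark does not suffice here, because a few hard queries can make it polynomial in $k$ while $\Lambda(A)/k$ stays constant. Our online analysis borrows the trace inequality behind AdaGrad [DHS11] and a potential function from load balancing [AAG+95].

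## 2 Preliminaries

Logarithms and entropies are in base 2, and $N$ is sufficiently large. We write $a_i$ for the $i$-th row of $A$, viewed as a column vector, and $\preceq$ for the positive semidefinite order.

### 2.1 Execution Model

A table has keys $x_1,\dots,x_N\in U$. Each row has $k$ payload balls, or one ball if the payload is shared. Two tables are neighbors if they differ in one row. The workload is public. Let
$$c_i(t):=\sum_{s\le t}A_{i,x_s}.$$
If row $t$ satisfies predicate $i$, its ball for query $i$ must end in cell $c_i(t)$ of the $i$-th output array. Input and output cells have fixed, distinct addresses, and only input cells hold balls initially.

A memory cell holds at most one ball, together with metadata. The CPU holds at most $m$ balls. Balls can be moved, copied and discarded, but not inspected or combined. An *access* reads or writes one cell. The *view* $V$ is the sequence of accessed addresses and access types, and the *cost* $T$ is its length. Computation and private randomness, including Gaussian samples, are free.

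Our algorithms evaluate a predicate on a row with $O(1)$ accesses and keep $O(m)$ words of data-dependent state. Our lower bounds hold even if the CPU knows all keys and has unlimited space for metadata.

### 2.2 Factorization Notions

For a real matrix $B$, let $\gamma_2(B)$ be the minimum of $\max_i\|y_i\|\cdot\max_u\|z_u\|$ over all representations $B_{iu}=\langle y_i,z_u\rangle$. Let $\mathsf P_J$ be the $J\times J$ matrix with ones on and below the diagonal and zeros elsewhere.

**Fact 2.1** (see [MNT20])**.** *The function $\gamma_2$ is a norm, and $\gamma_2(\mathsf P_J)=\Theta(\log J)$ for $J\ge2$.*

We use $\Lambda(B)$ for any Boolean matrix $B$ without zero rows. In a factorization of such a matrix, every $\ell_i$ has norm at least 1. Rescaling rows gives
$$\Lambda(B)=\min\Big\{\sum_i\log\frac1{d_i}\ :\ d>0,\ \gamma_2(\operatorname{diag}(d)B)\le1\Big\},\tag{1}$$
which is a convex program.

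**Lemma 2.2** (Few keys suffice)**.** *Every workload $A$ has a set $U'\ni\top$ of at most $4k^2$ keys such that $\Lambda(A|_{U'})=\Lambda(A)$.*

**Lemma 2.3** (Prefix counts)**.** *We have $\Lambda(\mathsf P_J)\ge\frac J2(\log\log J-O(1))$. If a $k$-row Boolean matrix $A'$ has an all-ones column, then*
$$\Lambda(\mathsf P_J\otimes A')\ge\max\{J\Lambda(A'),\ k\Lambda(\mathsf P_J)\}.$$

Both proofs are in Appendix A.1.

## 3 From Factorizations to DO Algorithms

### 3.1 Selection with Hints

The following lemma adapts [CCMS19, Goo11]. We omit the query index.

**Lemma 3.1.** *Let $E\in[N]$. Suppose that for each $t_0\in\{0,E,2E,\dots\}$ below $N$ we are given an integer hint $\tilde c(t_0)$ with $|\tilde c(t_0)-c(t_0)|\le E$. Then the selection can be performed with $O(N(1+\log_mE))$ accesses, whose pattern depends only on public parameters and the hints.*

*Proof.* Process the rows in batches $(t_0,t_0+E]$. The selected balls of a batch have consecutive destinations in the window $(\tilde c(t_0)-E,\ \tilde c(t_0)+2E]$. Take an empty scratch array of length $4E$, and let its first $3E$ cells represent the window. Scan the batch into its last $E$ cells, writing an empty cell for each rejected row. Tag each selected ball with the distance $d$ that it must move left. These distances are nondecreasing along the batch.

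Let $b=\lfloor m/2\rfloor$. In pass $j=0,1,\dots,\lfloor\log_b4E\rfloor$, move each ball left by $b^j$ times the $j$-th base-$b$ digit of its tag. To see that balls never collide, take initial positions $p<p'$ with tags $d\le d'$. Their destinations are in the same order, so for every $j$,
$$(d'\bmod b^j)-(d\bmod b^j)\le d'-d<p'-p.$$

In pass $j$, a ball moves at most $b-1$ places within its residue class modulo $b^j$. We scan each class, with the writes trailing the reads by $b-1$ places. This has a fixed access pattern, holds at most $b$ balls, and costs $O(E)$ per pass.

Finally, scan the cells of the window that lie in $[N]$. Rewrite each with the corresponding scratch ball if there is one, and with its old content otherwise. The total cost per batch is $O(E(1+\log_mE))$. □

Taking $E=N$ and $\tilde c(0)=0$ gives a fully oblivious algorithm.

### 3.2 Correlated Hints

**Theorem 3.2.** *Let $k\le N$, $0<\epsilon\le1$ and $0<\delta\le1/N$. Every factorization of $A$ yields an always correct $(\epsilon,\delta)$-DO algorithm, for separate or shared payloads, in which query $i$ costs*
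$$O\Big(N\Big(1+\frac{\log\|\ell_i\|+\log(\epsilon^{-1}\log(N/\delta))}{\log m}\Big)\Big).$$
*The only part of the factorization needed to execute query $i$ is $\ell_i$.*

*Proof.* Let $\lambda=\lfloor\log N\rfloor+1$. Each row lies in at most $\lambda$ dyadic subintervals of $[N]$. Each prefix $[t]$ is the disjoint union of a set $\mathcal D(t)$ of at most $\lambda$ such intervals. Put
$$\sigma=\frac{4\sqrt{\lambda\ln(3/\delta)}}{\epsilon},\qquad E_i=\Big\lceil\sigma\|\ell_i\|\sqrt{2\lambda\ln(16N^2/\delta)}\Big\rceil .$$
For each dyadic interval $I$, the random tape specifies an independent vector $g_I\sim\mathcal N(0,\sigma^2\mathrm{Id})$. These vectors are shared by all queries. Define
$$\eta_i(t)=\sum_{I\in\mathcal D(t)}\langle\ell_i,g_I\rangle.$$

If $E_i\ge N$, execute query $i$ fully obliviously. Otherwise apply Lemma 3.1 with $E=E_i$. The hint at $t$ is obtained by clipping $\eta_i(t)$ to $[-E_i,E_i]$, adding $c_i(t)$, and rounding down. The CPU maintains $c_i(t)$ during its scan. Correctness and the cost bound follow from the lemma.

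For privacy, consider releasing all vectors $Y_I=\sum_{t\in I}r_{x_t}+g_I$. Before noise is added, their concatenation has Euclidean sensitivity at most $\Delta=2\sqrt\lambda$. Gaussian noise with standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta')}/\epsilon$ gives $(\epsilon,\delta')$-DP [DR14, Theorem A.1]. So this release is $(\epsilon,\delta/2)$-DP. It determines every value
$$c_i(t)+\eta_i(t)=\sum_{I\in\mathcal D(t)}\langle\ell_i,Y_I\rangle.$$

The variance of $\eta_i(t)$ is at most $\lambda\sigma^2\|\ell_i\|^2$. By a union bound over at most $N^2$ hints, clipping occurs with probability at most $\delta/8$. The view is therefore within statistical distance $\delta/8$ of a post-processing of the release. The privacy parameters are $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. □

An optimal factorization gives part 1 of Theorem 1.2.

**Remark 3.3** (NPDO)**.** The outputs are deterministic, and changing one row changes each result table by at most one edit. Together with DO, this gives $(\epsilon,\delta)$-NPDO [ZSCM23] for that output relation. Indeed, if $y,y'$ are the outputs on neighboring tables, then $(v,y)$ and $(v,y')$ are neighboring executions for every view $v$.

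## 4 Routing and Guessing

### 4.1 Cost Is at Least a Sum of Entropies

Fix an algorithm and a distribution on tables. Let $\mathsf{ok}$ be the event that the output is correct, and assume $\Pr[\mathsf{ok}]\ge1/2$. We write $H_{\mathsf{ok}}$ for entropy in the space conditioned on $\mathsf{ok}$. For a ball $\beta$, identified by its input cell, let $\mathsf{Dest}_\beta$ be the set of output cells in which it is required.

**Lemma 4.1** (Routing)**.** *Let $\mathcal B$ be a set of balls whose destination sets are always nonempty. Then*
$$\mathbb E[T]\ge\frac1{12\log(2m+3)}\sum_{\beta\in\mathcal B}H_{\mathsf{ok}}(\mathsf{Dest}_\beta\mid V).$$

*Proof.* Cut the view into epochs of $m$ accesses, the last possibly shorter. Form a multigraph with one vertex for each epoch and one *terminal* for each input or output cell. It has two kinds of edges.

- *CPU edges* join consecutive epochs.
- For each address, *memory edges* join the successive epochs that access it. A memory edge also joins an input terminal to the first epoch accessing its cell, and an output terminal to the last such epoch.

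The view determines this graph. Its maximum degree is at most $2m+2$, and terminals have degree at most 1. There are at most $T$ memory edges and $T/m$ CPU edges.

A memory edge carries the ball, if any, stored in its cell during the corresponding period. A CPU edge carries the at most $m$ balls held between the two epochs. A ball can leave an epoch only if it entered that epoch. Hence, in a correct execution, the edges carrying $\beta$ connect its input terminal to all of $\mathsf{Dest}_\beta$. Let $\tau_\beta\ge1$ be the number of edges in a smallest tree connecting these terminals. Then
$$\sum_{\beta\in\mathcal B}\tau_\beta\le T+m\cdot\frac Tm=2T.\tag{2}$$

A smallest tree contains no other terminal, so it determines $\mathsf{Dest}_\beta$. Given $V$, encode the tree by a depth-first walk from the input terminal, followed by a stop symbol. This is a prefix-free code of length $2\tau_\beta+1\le3\tau_\beta$ over $2m+3$ symbols. Therefore
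$$H_{\mathsf{ok}}(\mathsf{Dest}_\beta\mid V)\le3\log(2m+3)\,\mathbb E[\tau_\beta\mid\mathsf{ok}].$$
Sum over $\beta$, and use (2) and $\mathbb E[T\mid\mathsf{ok}]\le2\,\mathbb E[T]$. □

We bound these entropies through guessing. Suppose a variable $Z$ can be guessed from $Y$ with probability at most $p$. Conditioned on $\mathsf{ok}$, it can be guessed with probability at most $2p$. Since entropy is at least min-entropy, Jensen's inequality gives
$$H_{\mathsf{ok}}(Z\mid Y)\ge\log(1/p)-1.\tag{3}$$

### 4.2 Guessing Private Counts

**Lemma 4.2** (Guessing)**.** *Let $B\in\{0,1\}^{K\times n}$ and $0<\epsilon\le1$. Let $\mathsf M$ be a mechanism on $\{0,\dots,R-1\}^n$ with countable range. Suppose its outputs are $(\epsilon,\delta)$-close on inputs that differ by a standard basis vector. For uniform $h$ and any integer-valued functions $f_1,\dots,f_K$, put*
$$p_i=\Pr[f_i(\mathsf M(h))=(Bh)_i].$$
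*Then*
$$\gamma_2(\operatorname{diag}(p)B)\le2\epsilon+\sqrt K\,(\delta+1/R).$$

*Proof.* Let $\mu$ be the law of $(h,\mathsf M(h))$. Let $\mu_u$ be the law of $(h+e_u,\mathsf M(h))$, where $e_u$ is the $u$-th basis vector. For all integer vectors $h$, define
$$\phi_i(h,v)=\mathbf 1[(Bh)_i>f_i(v)].$$
Adding $e_u$ to $h$ changes $\phi_i$ from 0 to 1 exactly when $B_{iu}=1$ and $(Bh)_i=f_i(v)$. Otherwise $\phi_i$ does not change. Thus
$$p_iB_{iu}=\mathbb E_{\mu_u}[\phi_i]-\mathbb E_\mu[\phi_i].\tag{4}$$

Put $\theta=\delta+1/R$. Under $\mu$ and $\mu_u$, the first coordinate is uniform on the box and on the shifted box, respectively. Each law gives mass $1/R$ to points outside the intersection of the boxes. At a point $h$ in the intersection, the second coordinates have the laws of $\mathsf M(h)$ and $\mathsf M(h-e_u)$. Hence $\mu$ and $\mu_u$ are $(\epsilon,\theta)$-close.

On the support of $\mu$, let $1+\psi_u$ be the ratio $\mu_u/\mu$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $|\psi_u|\le e^\epsilon-1\le2\epsilon$. Consider the signed measure $\nu_u=\mu_u-(1+\psi_u)\mu$. Its positive part is $[\mu_u-e^\epsilon\mu]_+$ and its negative part is $[e^{-\epsilon}\mu-\mu_u]_+$. Each has mass at most $\theta$. So (4) becomes
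$$p_iB_{iu}=\langle\phi_i,\psi_u\rangle_{L^2(\mu)}+F_{iu},\qquad|F_{iu}|\le\theta.$$

The first matrix on the right has $\gamma_2$ norm at most $2\epsilon$, because $\|\phi_i\|\le1$ and $\|\psi_u\|\le2\epsilon$. The representation $F=\mathrm{Id}\cdot F$ gives $\gamma_2(F)\le\sqrt K\theta$. The triangle inequality finishes the proof. □

**Corollary 4.3.** *Suppose also that $B$ has no zero row and $\sqrt K(\delta+1/R)\le\epsilon$. Then the optimal guessing probabilities satisfy*
$$\sum_{i=1}^K\log\frac1{p_i}\ge\Lambda(B)+K\log\frac1{3\epsilon}.$$

*Proof.* The vector $d=p/(3\epsilon)$ is positive and feasible in (1). □

## 5 Lower Bounds for Composition

In all cases below, the all-$\top$ table requires $kN$ output cells to be written, so the worst-case expected cost is at least $kN/2$. This supplies the constant term in each bound. It also lets us absorb an additive loss of $O(kN)$.

### 5.1 Proof of Theorem 1.2

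It remains to prove part 2.

**The hard distribution.** Take $U'$ from Lemma 2.2, and let $J=\lfloor N^{1/8}\rfloor$ and $R=\lceil N^{1/3}\rceil$. Choose $h_{j,u}$ independently and uniformly from $\{0,\dots,R-1\}$, for $j\in[J]$ and $u\in U'$.

Divide the table into $J$ blocks of at least $\lfloor N/J\rfloor$ rows. Block $j$ begins with a *head*, which has a run of $R$ rows for each $u\in U'$. The first $h_{j,u}$ rows of this run have key $u$, and the others have key $\bot$. The rest of the block is its *tail*, and all its keys are $\top$. A head has at most $4k^2R=O(N^{5/6})$ rows. Each tail therefore has at least $N/(2J)$ rows.

Changing one $h_{j,u}$ by 1 changes at most one row. So the view, as a mechanism on $h$, satisfies the hypothesis of Lemma 4.2.

**Destinations determine counts.** Let $B=\mathsf P_J\otimes A|_{U'}$, which has $K=kJ$ rows. For a row $t$ in the tail of block $j$,
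$$c_i(t)=(Bh)_{j,i}+\#\{\text{tail rows among the first }t\}.$$
The second term is fixed. Hence the destination of this row's $i$-th ball determines $(Bh)_{j,i}$.

**Counts are hard to guess.** In the standard range,
$$\sqrt K(\delta+1/R)\le2N^{3/16-1/3}\le N^{-1/8}\le\epsilon.$$
Let $p_{j,i}$ be the optimal probability of guessing $(Bh)_{j,i}$ from $V$. By Corollary 4.3 and the average of the two bounds in Lemma 2.3,
$$\frac1J\sum_{j,i}\log\frac1{p_{j,i}}\ \ge\ \frac{\Lambda(A)}2+\frac k4\log\log N+k\log\frac1\epsilon-O(k).$$

Let $\mathcal B$ be the set of balls in tail rows. By (3),
$$\sum_{\beta\in\mathcal B}H_{\mathsf{ok}}(\mathsf{Dest}_\beta\mid V)\ \ge\ \frac N{2J}\sum_{j,i}\Big(\log\frac1{p_{j,i}}-1\Big)\ \ge\ \frac N8\Big(\Lambda(A)+k\log\frac{\log N}\epsilon\Big)-O(kN).$$
Lemma 4.1, together with the bound $kN/2$, gives cost $\Omega(kN\kappa(A))$. □

**Remark 5.1** (Coded payloads)**.** Suppose payloads and cells have $w$ bits, the CPU has $mw$ bits, and arbitrary encodings are allowed. Assume that the keys and coins determine the view and whether the execution is correct. The network coding conjecture [LL04] says that if coding in a directed acyclic network delivers rate $w$ between each of several source–sink pairs, then a multicommodity flow of that rate exists in the undirected network.

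Under this conjecture, part 2 of Theorem 1.2 still holds, by the method of [AFKL19]. Fix keys and coins for which the execution is correct, and direct the graph of Lemma 4.1 forward in time. The execution is a network code of rate $w$, with capacity $w$ on memory edges and $mw$ on CPU edges. A flow of this rate uses capacity at least $w\sum_\beta\tau_\beta$, out of at most $2Tw$. This proves (2), and the rest of the argument is unchanged.

### 5.2 Proof of Theorem 1.3

**Part 1.** Here $U=\{0,1\}^k$. Let $n=\min\{k,\lfloor N/2\rfloor\}$. Choose the first $n$ keys $x=(x_1,\dots,x_n)$ independently and uniformly, and let all others be $\top$. The destination set of each of the last $N-n$ balls determines the vector $Z=x_1+\dots+x_n$. Its coordinates are independent binomials, so each value of $Z$ has probability at most $n^{-k/2}$. Thus $H_{\mathsf{ok}}(Z)\ge\frac k2\log n-1$.

Fix all keys except $x_t$. Let $P_u$ be the law of $V$ when $x_t=u$, and let $\bar P$ be the average of these laws. Then $P_u\le2^k\bar P$ everywhere. For the event $S=\{P_u>2e^\epsilon\bar P\}$, privacy gives
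$$P_u(S)\le e^\epsilon\bar P(S)+\delta\le P_u(S)/2+\delta.$$
So $P_u(S)\le2\delta$, and $\mathrm{KL}(P_u\|\bar P)\le3+2\delta k$. By independence of the keys,
$$I(Z;V)\le I(x;V)\le\sum_{t\le n}I(x_t;V\mid x_{-t})\le n(3+2\delta k)\le4k.$$

Conditioning on the indicator of $\mathsf{ok}$ increases mutual information by at most one bit. The mutual information conditioned on the event $\mathsf{ok}$ is therefore at most $2(4k+1)$. It follows that $H_{\mathsf{ok}}(Z\mid V)\ge\frac k2\log n-11k$. Apply Lemma 4.1 to the last $N-n\ge N/2$ balls.

**Part 2.** Use the distribution of Section 5.1, where $U'$ now indexes $k$ linearly independent columns of $A$. Put $Z_{j,u}=\sum_{j'\le j}h_{j',u}$. Since $A|_{U'}$ is invertible, the destination set of a ball $\beta$ in the tail of block $j$ determines $(Z_{j,u})_{u\in U'}$. Let $h_{-u}$ denote all $h_{j',u'}$ with $u'\ne u$. The chain rule gives
$$H_{\mathsf{ok}}(\mathsf{Dest}_\beta\mid V)\ge\sum_{u\in U'}H_{\mathsf{ok}}(Z_{j,u}\mid V,h_{-u}).$$

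Fix $u$. Consider the mechanism that receives $(h_{j,u})_j$, samples $h_{-u}$, and outputs $(V,h_{-u})$. It satisfies the hypotheses of Corollary 4.3 with $B=\mathsf P_J$. By (3) and Lemma 2.3,
$$\sum_jH_{\mathsf{ok}}(Z_{j,u}\mid V,h_{-u})\ge\frac J2\log\frac{\log N}\epsilon-O(J).$$
Sum over the $k$ keys in $U'$. Each tail has at least $N/(2J)$ balls, so Lemma 4.1 gives the claim. □

## 6 Online Composition

By Theorem 3.2, it suffices to construct each $\ell_i$ from $a_1,\dots,a_i$.

**Theorem 6.1** (Online factorization)**.** *There is a deterministic procedure that knows $N$ and $U$, receives the rows of a workload one at a time, and outputs $\ell_i$ on receiving $a_i$. For every $k\le N$, the vectors $\ell_1,\dots,\ell_k$ belong to a factorization of the matrix $A$ of the first $k$ rows, and*
$$\sum_{i\le k}\log\|\ell_i\|\le\Lambda(A)+O(k\log\log(N|U|)).$$

### 6.1 The Procedure

We maintain an increasing sequence of positive definite $U\times U$ matrices $X_i$. Up to scaling, $X_i$ is the Gram matrix of the parts of the vectors $r_u$ chosen so far. Its diagonal records the privacy spent on each key. Set
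$$q=\lceil\log|U|\rceil,\qquad\Phi(X)=\sum_uX_{uu}^q,\qquad\Gamma=3+2\ln N.$$
Start with $X_0=\mathrm{Id}/2$ and $W_0=0$, and write $G_i(X)=\Phi(X)+\operatorname{tr}(W_iX^{-1})$. On receiving $a_i$:

1. Let $X_i$ minimize $G_{i-1}(X)+\frac1i\ln(a_i^{\mathsf T}X^{-1}a_i)$ over $X\succeq X_{i-1}$.
2. Set $\alpha_i=(a_i^{\mathsf T}X_i^{-1}a_i)^{1/2}$ and $W_i=W_{i-1}+a_ia_i^{\mathsf T}/(i\alpha_i^2)$.

A minimizer exists. Indeed, $a_i^{\mathsf T}X^{-1}a_i\ge1/X_{\top\top}$ by Cauchy–Schwarz, so the continuous objective tends to infinity with $\operatorname{tr}X$. The term involving $W_{i-1}$ rewards accuracy on queries that have already been answered. It leads the procedure to spend more on directions that keep recurring.

Let $D_i=\nabla\Phi(X_i)$, the diagonal matrix with entries $q(X_i)_{uu}^{q-1}$. The gradient of the objective at $X_i$ is
$$Z_i=D_i-X_i^{-1}W_iX_i^{-1}.$$
From $X_i$ we may move in any positive semidefinite direction, or toward $X_{i-1}$. Optimality therefore gives
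$$Z_i\succeq0,\qquad\langle Z_i,X_i-X_{i-1}\rangle\le0.\tag{5}$$

### 6.2 Analysis

**Lemma 6.2** (Privacy spent)**.** *For $k\le N$, every diagonal entry of $X_k$ is at most $\Gamma$, and $\operatorname{tr}D_k\le2q\Gamma$.*

*Proof.* Let $\Delta=X_i-X_{i-1}$, so $0\preceq\Delta\preceq X_i$. By convexity of $G_{i-1}$ and (5),
$$G_{i-1}(X_i)-G_{i-1}(X_{i-1})\le\langle\nabla G_{i-1}(X_i),\Delta\rangle=\langle Z_i,\Delta\rangle+\frac{a_i^{\mathsf T}X_i^{-1}\Delta X_i^{-1}a_i}{i\alpha_i^2}\le\frac1i.$$
Also, $G_i(X_i)=G_{i-1}(X_i)+1/i$ and $G_0(X_0)=|U|2^{-q}\le1$. Hence
$$\Phi(X_k)\le G_k(X_k)\le1+2\sum_{i\le k}\frac1i\le\Gamma.$$
This bounds the diagonal entries. Since each is at least $1/2$, we also get $\operatorname{tr}D_k\le2q\Phi(X_k)$. □

Fix an optimal factorization $(\ell_i^*,r_u^*)$ of $A$, and put $\rho_i=\|\ell_i^*\|/\alpha_i$. The next lemma shows that few of these ratios can be small.

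**Lemma 6.3.** *For every nonempty $S\subseteq[k]$, we have $\max_{i\in S}\rho_i^2\ge|S|/(8q\Gamma k)$.*

*Proof.* Put $D=D_k$, and define
$$Y_i=D^{1/2}X_iD^{1/2},\qquad v_i=\frac{D^{1/2}a_i}{\sqrt i\,\alpha_i},\qquad C_i=\sum_{j\in S,\ j\le i}v_jv_j^{\mathsf T}.$$
Then $v_i^{\mathsf T}Y_i^{-1}v_i=1/i$. The matrices $D_i$ are nondecreasing, so (5) gives $W_i\preceq X_iD_iX_i\preceq X_iDX_i$. Consequently,
$$C_i\preceq D^{1/2}W_iD^{1/2}\preceq Y_i^2.$$

The matrix square root is monotone, so $(C_i+\eta^2\mathrm{Id})^{1/2}\preceq Y_i+\eta\,\mathrm{Id}$ for $\eta>0$. For $i\in S$, this and the concavity of $C\mapsto\operatorname{tr}C^{1/2}$ give
$$\begin{aligned}v_i^{\mathsf T}(Y_i+\eta\,\mathrm{Id})^{-1}v_i&\le v_i^{\mathsf T}(C_i+\eta^2\mathrm{Id})^{-1/2}v_i\\&\le2\operatorname{tr}(C_i+\eta^2\mathrm{Id})^{1/2}-2\operatorname{tr}(C_{i-1}+\eta^2\mathrm{Id})^{1/2}.\end{aligned}$$
Let $\eta\to0$ and sum over $i\in S$. Writing $\omega=\sum_{i\in S}1/i$, we obtain $\omega\le2\operatorname{tr}C_k^{1/2}$.

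Now $\operatorname{tr}C_k^{1/2}$ is the nuclear norm of the matrix with rows $v_i$, $i\in S$. This matrix is the product of one with rows $\ell_i^*/(\sqrt i\,\alpha_i)$ and one with columns $\sqrt{D_{uu}}\,r_u^*$. The nuclear norm of a product is at most the product of the Frobenius norms. Hence
$$\omega\le2\Big(\sum_{i\in S}\frac{\rho_i^2}i\Big)^{1/2}(\operatorname{tr}D)^{1/2}\le2\max_{i\in S}\rho_i\cdot\sqrt{2q\Gamma\omega}.$$
The claim follows because $\omega\ge|S|/k$. □

*Proof of Theorem 6.1.* Let $Q_0=X_0^{1/2}$ and $Q_j=(X_j-X_{j-1})^{1/2}$. Our vectors have $N+1$ blocks of $|U|$ coordinates. Define
$$\ell_i=\sqrt\Gamma\,\big(Q_0X_i^{-1}a_i,\dots,Q_iX_i^{-1}a_i,0,\dots,0\big),\qquad r_u=\frac1{\sqrt\Gamma}\big(Q_0e_u,\dots,Q_ke_u,0,\dots,0\big).$$
The vector $\ell_i$ is available at time $i$. Since $\sum_{j\le i}Q_j^2=X_i$, we have $\langle\ell_i,r_u\rangle=A_{iu}$ and $\|\ell_i\|=\sqrt\Gamma\alpha_i$. Lemma 6.2 gives $\|r_u\|\le1$.

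Apply Lemma 6.3 to the indices of the $j$ smallest ratios. It shows that the $j$-th smallest value of $\rho_i^2$ is at least $j/(8q\Gamma k)$. Using $k!\ge(k/e)^k$,
$$\sum_i\log\|\ell_i\|=\Lambda(A)+\frac k2\log\Gamma+\sum_i\log\frac1{\rho_i}\le\Lambda(A)+\frac k2\log(8eq\Gamma^2).\qquad\square$$

*Proof of Theorem 1.4.* Run the algorithm of Theorem 3.2 with the vectors of Theorem 6.1. The query sequence is fixed and the procedure is deterministic, so the factorization is independent of the data and the noise. Theorem 3.2 therefore gives privacy and correctness. When $\log|U|\le\log^cN$, the additive loss in Theorem 6.1 is $O(k\log\log N)$. The total cost is thus $O(kN\kappa(A))$. □

## A Deferred Proofs

### A.1 Proofs from Section 2

*Proof of Lemma 2.2.* For a key $u$, let $w_u(d)$ be column $u$ of $\operatorname{diag}(d)A$. Let $\mathcal C_u$ be the set of pairs $(\Sigma,d)$, with $\Sigma$ a symmetric $k\times k$ matrix and $d>0$, such that
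$$\Sigma_{ii}\le1\text{ for all }i,\qquad\Sigma\succeq w_u(d)w_u(d)^{\mathsf T},\qquad\sum_i\log\frac1{d_i}<\Lambda(A).$$
This is a convex set in dimension $k(k+3)/2$.

For a nonempty set $U'$ of keys and a fixed $d$, some $\Sigma$ satisfies the first two conditions for all $u\in U'$ exactly when $\gamma_2(\operatorname{diag}(d)A|_{U'})\le1$. In one direction, the conditions give $w_u(d)=\Sigma^{1/2}z_u$ with $\|z_u\|\le1$, and the rows of $\Sigma^{1/2}$ have norm at most 1. In the other, take a representation by vectors $y_i,z_u$ of norm at most 1, and let $\Sigma$ be the Gram matrix of the $y_i$.

By (1), the finitely many sets $\mathcal C_u$ have empty intersection. By Helly's theorem, at most $k(k+3)/2+1$ of them already have empty intersection. Let $U'$ consist of their keys and $\top$. Then $|U'|\le4k^2$ and $\Lambda(A|_{U'})\ge\Lambda(A)$. Deleting columns cannot increase $\Lambda$, so equality holds. □

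*Proof of Lemma 2.3.* In a factorization of $\mathsf P_J$, take the $\lceil J/2\rceil$ shortest row vectors and the columns with the same indices. They factorize $\mathsf P_{\lceil J/2\rceil}$. By Fact 2.1, the longest of these row vectors has norm $\Omega(\log J)$. So at least $J/2$ row vectors have norm $\Omega(\log J)$, and the others have norm at least 1. This proves the first claim.

Now take a factorization of $\mathsf P_J\otimes A'$. For each $j$, the rows and columns indexed by $(j,\cdot)$ form $A'$. Summing over $j$ gives the bound $J\Lambda(A')$. For each $i$, the rows $(\cdot,i)$ and the columns $(\cdot,\top)$ form $\mathsf P_J$, where $\top$ indexes the all-ones column. Summing over $i$ gives $k\Lambda(\mathsf P_J)$. □

### A.2 The Examples in Section 1.1

**Ranges and chains.** Consider $k$ axis-parallel boxes in constant dimension $d$. Their endpoints cut each axis into $O(k)$ pieces. Over these pieces, each box is a disjoint union of $O(\log^dk)$ dyadic boxes, and each point lies in $O(\log^dk)$ dyadic boxes. The two families of indicator vectors give, after rescaling, a factorization with $\|\ell_i\|=O(\log^dk)$. One further coordinate accommodates $\top$. Thus $\Lambda(A)=O(k\log\log k)$.

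A chain of filters is the case $d=1$: represent a key by the number of stages it survives.

**Linear inequalities.** Take the $k=s(s^2+1)$ predicates $y\le ax+b$, for $a\in[s]$ and $b\in\{0,\dots,s^2\}$. The keys are the points of $[s]\times[2s^2]$, together with $\bot$ and $\top$. Each of the $s^3$ lines $y=ax+b$ with $b\ge1$ is the difference of two predicates, and each predicate is used by at most two lines.

We follow the trace method of [CL01]. Let $L$ be the incidence matrix of at least $s^3/2$ of these lines, with singular values $\sigma_j$. A line contains $s$ points, a point lies on at most $s$ lines, and two lines share at most one point. Hence $\sum_j\sigma_j^2\ge s^4/2$ and $\sum_j\sigma_j^4\le2s^5$. Hölder's inequality gives $\sum_j\sigma_j\ge s^{7/2}/4$. Since $\sum_j\sigma_j\le\gamma_2(L)\sqrt{s^3\cdot2s^3}$, we get $\gamma_2(L)\ge\sqrt s/6$.

Suppose a factorization of $A$ had fewer than $s^3/4$ row vectors longer than $\sqrt s/13$. Then at least $s^3/2$ lines would be represented by vectors of norm at most $2\sqrt s/13<\sqrt s/6$, a contradiction. Therefore $\Lambda(A)\ge\frac{s^3}4\log(\sqrt s/13)=\Omega(k\log k)$.
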